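# Fuzzy clustering with inner product induced norms: a critical mass against collapse and a sharp fuzzifier threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Saha and Das (2017) state that feature-weighted clustering with inner product induced norm (IPIN) based dissimilarities always has a subsequence converging to a partial optimum. Their proof treats the matrices of fixed determinant as a compact set. That set is unbounded, and the statement fails when a cluster collapses onto a hyperplane. We prove that the unmodified fuzzy algorithm, with a positive weight function, prevents collapse in two regimes. For a large sample from a density bounded above and below on a convex body, and for every fuzzifier $m>1$, it suffices that each cluster start with a fuzzy mass above a constant independent of the sample size. For the quadratic dissimilarity and any data not covered by $c$ hyperplanes, where $c$ is the number of clusters, every starting point is safe when $m$ exceeds the dimension. This threshold is sharp. In both regimes, under a mild regularity condition, the whole parameter sequence converges with finite length and at a polynomial rate. The results include the Gustafson–Kessel algorithm.

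**Keywords** Fuzzy clustering · Inner product induced norm · Feature weighting · Gustafson–Kessel algorithm · Degeneracy · Convergence analysis

## 1 Introduction

A partitional clustering method can follow elongated groups if each cluster learns its own norm. Gustafson and Kessel (1978) achieved this by attaching to each cluster a positive definite matrix of prescribed determinant. Saha and Das (2016, 2017) composed the resulting quadratic form with a function $h$, and rescaled the features by a function $g$ of learned weights. Their main result (Saha and Das 2017, Theorem 8) states that alternating optimization, from any starting point, either terminates in a set $\mathcal T$ of partial optima or has a subsequence converging to a point of $\mathcal T$.

This leaves the behaviour of the whole sequence open. There is also a more basic difficulty. The proof needs the feasible matrices to form a compact set (their Lemma 1), but $\operatorname{diag}(s,1/s)$ has determinant one for every $s>0$. A cluster may therefore become arbitrarily flat. Whether the iteration actually does this is the central question, and general convergence theorems avoid it by assuming bounded iterates.

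Let $n$ patterns in $\mathbb R^d$ be divided into $c$ clusters with fuzzifier $m>1$, and call $\sum_i u_{ij}^m$ the *mass* of cluster $j$. Our contributions are as follows; the first three assume $g(0)>0$.

1. For random data we prove the existence of a critical mass $N_0$, independent of $n$ and of the density. With high probability, in every run whose clusters start with mass at least $N_0$, all masses become of order $n$ within $O(\log\log n)$ iterations and stay so (Theorem 4). This holds for every $m>1$ and covers the quadratic and exponential dissimilarities.
2. For arbitrary data not covered by $c$ hyperplanes, we give a condition on $m$, $d$ and $h$ that excludes collapse from every starting point (Theorem 3). For $h(s)=s$ it reads $m>d$.
3. In both settings all accumulation points lie in $\mathcal T$. For tame $h$ and $g$ the whole parameter sequence converges, with a rate. No boundedness is assumed, and the algorithm is not regularized.
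4. We prove matching negative results (Theorems 5 and 6). For $h(s)=s$ and $n>cd$, the statement of Saha and Das holds for all data in general position and all starting points **if and only if** $g(0)>0$ and $m>d$.

Section 2 reviews earlier work and Sect. 3 describes the algorithm. Section 4 contains the convergence analysis, and Sect. 5 examines its sharpness. Section 6 relates the results to existing algorithms, and Sect. 7 concludes.

## 2 Background

### 2.1 Convergence of partitional clustering algorithms

Subsequential convergence of fuzzy $c$-means was put in its correct form by Bezdek et al. (1987). Höppner and Klawonn (2003) and Gröll and Jäkel (2005) studied the iteration as a descent method. Convergence theorems have also been given for subspace clustering (Gan and Wu 2008), a projected Gustafson–Kessel method (Puri and Kumar 2011), convex divergences (Saha and Das 2019), and Minkowski weighted $k$-means (de Amorim and Makarenkov 2026).

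The standard route from subsequences to whole sequences is the Kurdyka–Łojasiewicz (KL) inequality (Attouch and Bolte 2009; Attouch et al. 2010; Xu and Yin 2013). Recent instances are Bento et al. (2026) for alternating minimization and Felix Arredondo et al. (2026) for a soft $k$-means scheme. This route needs bounded iterates, or at least an accumulation point, as input. Our Lemma 1 follows it, and the main work of this paper is to supply that input.

### 2.2 Degenerate clusters

Singular covariance matrices are a known practical problem for the Gustafson–Kessel algorithm. The usual remedy is to change the update (Babuška et al. 2002). For Gaussian mixtures, Biernacki and Chrétien (2003) and Ingrassia and Rocci (2011) showed that degenerate solutions attract the EM iteration very quickly, and eigenvalue constraints are commonly imposed (García-Escudero et al. 2018). Theorem 5 is an analogue of these attraction results. We know of no earlier counterpart of Theorems 3 and 4, in which the iteration itself moves away from degeneracy.

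### 2.3 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $|E|$ for volume. Hyperplanes are affine. A set of patterns is *spanning* if it lies in no hyperplane. Data are in *general position* if every $d+1$ patterns are spanning. A convex body is a compact convex set with non-empty interior. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Throughout, $d\ge2$, $c\ge2$, $m>1$ and $r=m/(m-1)$.

## 3 Clustering with IPIN-based weighted dissimilarities

### 3.1 The dissimilarity measures

**Definition 1** Functions $h:\mathbb R_+\to\mathbb R_+$ and $g:[0,1]\to\mathbb R_+$ form an *admissible* pair if both are $C^1$, convex and strictly increasing, and $sh'(s)\le\alpha h(s)$ on $(0,1]$ for some $\alpha\ge1$.

The pair is *tame* if, in addition, $h$ is $C^2$, and $g$ and the restrictions of $h$ to bounded intervals are definable in $\mathbb R_{\rm an}^{\mathbb R}$. This is the o-minimal structure generated by restricted analytic functions and real powers (Miller 1994).

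All pairs below are admissible. The condition involving $\alpha$ implies

$$h(\lambda s)\ge\lambda^\alpha h(s)\qquad(0<\lambda,s\le1).\tag{1}$$

Monotonicity and convexity of $h$ and $g$ are the working criterion proposed by Saha and Das. Their formal definition asks for strict convexity in the weights, which cannot hold literally, since the dissimilarity of a point to itself is constant in the weights. We do not use it.

### 3.2 Examples

Saha and Das consider $h(s)=s$ and $h(s)=e^s$, together with $g(w)=w^\beta$, $e^w$ and $\exp(w^\beta)$, where $\beta>1$. All these pairs are tame, with $\alpha=1$. The last two choices of $g$ have $g(0)>0$.

### 3.3 Problem formulation and algorithm

Let $\mathcal X=\{x_1,\dots,x_n\}$ have convex hull $\mathcal B$. Let $\mathcal H$ be the standard simplex in $\mathbb R^d$, and let $\mathcal M_j=\{\Sigma\succ0:\det\Sigma=\rho_j\}$ for given $\rho_j>0$. Cluster $j$ has parameters $(z_j,\Sigma_j,w_j)\in\mathcal B\times\mathcal M_j\times\mathcal H$, and $\Theta$ denotes the parameters of all clusters. With $G(w)=\operatorname{diag}(g(w_1),\dots,g(w_d))$, put

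$$A_j=G(w_j)\Sigma_jG(w_j),\qquad q_j(x)=(x-z_j)^TA_j(x-z_j),\qquad E_j(\theta)=\{x:q_j(x)\le\theta\}.$$

For a row-stochastic membership matrix $U$, the objective is

$$f(U,\Theta)=\sum_{i=1}^n\sum_{j=1}^cu_{ij}^mD_{ij},\qquad D_{ij}=h(q_j(x_i)).\tag{2}$$

**Algorithm** (Saha and Das 2017). Start from $\Theta^0$. In iteration $t=1,2,\dots$, minimize $f$ exactly over the memberships, then the centres, then the matrices, then the weights. Call the result $(U^t,\Theta^t)$.

Ties may be broken arbitrarily. We call the resulting sequence a *run*. It is infinite unless some sub-problem has no solution. The mass of cluster $j$ is $N_j^t=\sum_i(u_{ij}^t)^m$.

**Definition 2** (Saha and Das 2017, Definition 7) The set $\mathcal T$ consists of the points at which each of the four blocks minimizes $f$ with the other three fixed, the minimizer being unique for the centres, matrices and weights.

We record four elementary facts. The membership update is the classical one. If $D_{ik}>0$ for all $k\ne j$, then

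$$u_{ij}=\Big(1+\sum_{k\ne j}(D_{ij}/D_{ik})^{1/(m-1)}\Big)^{-1}.\tag{3}$$

If some $D_{ik}$ vanishes, row $i$ is supported on such indices $k$. In all cases

$$u_{ij}^{m-1}D_{ij}\le D_{ik}\qquad\text{for all }j,k.\tag{4}$$

If $g(0)>0$, then for all feasible parameters

$$\kappa\le\det A_j\le C,\qquad\kappa\theta^{d/2}\le|E_j(\theta)|\le C\theta^{d/2},\tag{5}$$

with constants depending only on $d$, $g$ and the $\rho_j$. Finally, there is $\kappa_{\mathcal X}>0$ such that, for every spanning set $I$, every $z$ and every $A\succeq0$,

$$\max_{i\in I}(x_i-z)^TA(x_i-z)\ge\kappa_{\mathcal X}\|A\|.\tag{6}$$

To see this, project on a leading eigenvector of $A$ and note that each of the finitely many spanning sets has positive minimal width.

## 4 Convergence analysis

### 4.1 The sub-optimization problems

Fix one cluster and drop its index. Put $v_i=u_{ij}^m$ and

$$Q(z,A)=\sum_iv_i\,h\big((x_i-z)^TA(x_i-z)\big),\qquad\omega_i(z,A)=v_i\,h'\big((x_i-z)^TA(x_i-z)\big).$$

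In this subsection the *support* $\{i:v_i>0\}$ is spanning, and the current weights satisfy $g(w_l)>0$ for all $l$. The matrix step then amounts to minimizing over all $A\succ0$ of a fixed determinant. Note that $h'>0$ on $(0,\infty)$ and $h(s)\to\infty$.

**Theorem 1** *(a) The centre step has a unique solution $z'$, and $\nabla_zQ(z',A)=0$. For every $z$,*

$$Q(z,A)-Q(z',A)\ge\Big(\sum_i\omega_i(z',A)\Big)(z-z')^TA(z-z').\tag{7}$$

*(b) For fixed $z$, the matrix step has a unique solution $A$. With $y_i=x_i-z$ and $\omega_i=\omega_i(z,A)$,*

$$\sum_i\omega_iy_iy_i^T=\mu A^{-1},\qquad\mu=\frac1d\sum_i\omega_i\,y_i^TAy_i>0,\tag{8}$$

$$Q(z,B)-Q(z,A)\ge\mu\big(\operatorname{tr}(A^{-1}B)-d\big)\qquad\text{for all }B\succeq0.\tag{9}$$

*Proof* (a) By coercivity there is a minimizer $z'$ over $\mathbb R^d$. It satisfies $\sum_i\omega_i(x_i-z')=0$ with $\sum_i\omega_i>0$, so $z'\in\mathcal B$. Applying the tangent inequality for $h$ to each term gives (7), and hence uniqueness.

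(b) By (6), the sublevel sets of $Q(z,\cdot)$ in the closed feasible set are bounded, so a minimizer exists. Lagrange's rule gives the first identity in (8). Multiplying by $A$ and taking the trace gives the second. The tangent inequality for $h$ gives (9). If $\det B=\det A$, the right side of (9) equals $\mu\sum_l(\lambda_l-1-\log\lambda_l)$, where the $\lambda_l$ are the eigenvalues of $A^{-1}B$. This is positive unless $B=A$. □

The weight sub-problem need not be convex, but it can be controlled because it directly follows the matrix step. Put $\ell(w)=\sum_l\log g(w_l)$ and

$$\mathcal W_g=\{w\in\mathcal H:\ \ell(w)>-\infty,\ \ \nabla\ell(w)^T(w'-w)\ge0\ \text{ for all }w'\in\mathcal H\}.$$

**Theorem 2** *Let $A=G(w)\Sigma G(w)$ solve the matrix step. Let $w'\in\mathcal H$ and $A'=G(w')\Sigma G(w')$ satisfy $Q(z,A')\le Q(z,A)$, and put $R_l=g(w'_l)/g(w_l)$. Then:*

*(a) $A'\preceq dA$.*

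*(b) $\ell(w)-\ell(w')\ge\sum_l(1-R_l)\ge\frac12\sum_l(R_l-1)^2$.*

*(c) The vector $w$ solves the weight step if and only if $w\in\mathcal W_g$, and it is then the only solution.*

*Proof* With $R=\operatorname{diag}(R_l)$ we have $A'=RAR$. By (9), $\operatorname{tr}(A^{-1}A')\le d$, which gives (a).

This trace is the squared Frobenius norm of $A^{1/2}RA^{-1/2}$, a matrix with eigenvalues $R_l$. It is therefore at least $\sum_lR_l^2$, which is the inequality of Fiedler (1961). Thus $\sum_lR_l^2\le d$, and this is the second inequality in (b). The first follows from $-\log R_l\ge1-R_l$.

For (c), put $\gamma_l=g(w_l)$. By (8), at the current point,

$$\frac{\partial Q}{\partial\gamma_l}=\frac2{\gamma_l}\Big(A\sum_i\omega_iy_iy_i^T\Big)_{ll}=\frac{2\mu}{\gamma_l}.\tag{10}$$

So $\nabla_wQ=2\mu\nabla\ell(w)$, and optimality of $w$ implies $w\in\mathcal W_g$. Conversely, if $w\in\mathcal W_g$, convexity of $g$ gives $\sum_l(R_l-1)\ge\nabla\ell(w)^T(w'-w)\ge0$. Then (b) forces $w'=w$. □

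### 4.2 Runs that do not degenerate

**Definition 3** A run is *non-degenerate* if it is infinite and, for some $\eta>0$, the set $\{i:u_{ij}^t\ge\eta\}$ is spanning for every $j$ and all large $t$.

Write $\gamma_j=(g(w_{j1}),\dots,g(w_{jd}))$ and $\zeta=(z_j,\Sigma_j,\gamma_j)_{j\le c}$. The map $\Theta\mapsto\zeta$ is a homeomorphism onto its image. Put $\Delta_t=\|\zeta^{t+1}-\zeta^t\|$.

**Lemma 1** *Let $g(0)>0$. Every non-degenerate run has the following properties.*

**(C1)** *It is bounded, $\sum_t\Delta_t^2<\infty$, and every accumulation point of $(U^t,\Theta^t)$ lies in $\mathcal T$.*

**(C2)** *If $(h,g)$ is tame, the whole sequence $\Theta^t$ converges, and $\sum_{s\ge t}\Delta_s=O(t^{-\chi})$ for some $\chi>0$. Row $i$ of $U^t$ converges too, except possibly when $h(0)=0$ and $x_i$ coincides with at least two limiting centres.*

*Proof* Constants here may depend on the run, and $t$ is large.

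*Descent.* Since $f$ does not increase, (6) bounds $\eta^mh(\kappa_{\mathcal X}\|A_j^t\|)$. Hence $\Sigma_j^t$ stays in a compact subset of $\mathcal M_j$. By (6) again, the sums $\sum_i\omega_i$ in (7) and the multipliers $\mu_j^t$ in (8) stay between two positive constants.

Eliminate the memberships as in Hathaway and Bezdek (1995), and add the weight term:

$$\Phi(\zeta)=\min_Uf(U,\zeta),\qquad\Psi(\zeta)=\Phi(\zeta)+\sum_{j,l}\log\gamma_{jl}.$$

We have $\Phi(\zeta^t)=f(U^{t+1},\zeta^t)$ and $\Phi(\zeta^{t+1})\le f(U^{t+1},\zeta^{t+1})$. Also $\lambda-1-\log\lambda\ge\kappa(\lambda-1)^2$ for bounded $\lambda>0$. Therefore (7), (9) and Theorem 2(b) give

$$\Psi(\zeta^t)-\Psi(\zeta^{t+1})\ge\kappa\Delta_t^2.\tag{11}$$

As $\Psi$ is bounded below, $\sum_t\Delta_t^2<\infty$.

*Accumulation points.* If $(U^t,\Theta^t)\to(U^*,\Theta^*)$ along a subsequence, then also $\Theta^{t-1}\to\Theta^*$ along it. The four minimality inequalities of iteration $t$ pass to the limit. Each column of $U^*$ has spanning support, so Theorems 1 and 2(c) give the required uniqueness. This proves (C1).

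*A subgradient bound.* Assume tameness. We claim that $\Phi$ is differentiable at $\zeta^t$, with gradient $\nabla_\zeta f(U^{t+1},\zeta^t)$. For the term of a pattern with all $D_{ij}>0$, this follows from (3). If $D_{ij}=0$, then $z_j=x_i$. The term is then $O(\|z_j-x_i\|^2)$ nearby, and both gradients vanish.

Let $\Gamma$ be the set of feasible vectors $\gamma_j$. Let $\overline\Psi$ equal $\Psi$ on the intersection of $\prod_j(\mathbb R^d\times\mathcal M_j\times\Gamma)$ with a large closed ball, and $+\infty$ elsewhere. Since $h$ is $C^2$, the gradient $\nabla_\zeta f(U,\cdot)$ is Lipschitz on compact sets, uniformly in $U$. Theorem 1 and (10) therefore yield

$$\nabla_{z_j}\Psi(\zeta^t)=O(\Delta_t),\qquad\nabla_{\Sigma_j}\Psi(\zeta^t)=\mu_j^{t+1}(\Sigma_j^t)^{-1}+O(\Delta_t),\qquad\nabla_{\gamma_j}\Psi(\zeta^t)=\frac{2\mu_j^{t+1}+1}{\gamma_j^t}+O(\Delta_t),$$

where division by a vector is componentwise.

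The matrix $(\Sigma_j^t)^{-1}$ is normal to the manifold $\mathcal M_j$ at $\Sigma_j^t$. By optimality of the previous weight step,

$$-\nabla_{\gamma_j}f(U^t,\zeta^t)=-2\mu_j^t/\gamma_j^t+O(\Delta_{t-1})$$

is a Fréchet normal to $\Gamma$ at $\gamma_j^t$. So is its multiple by $(2\mu_j^{t+1}+1)/(2\mu_j^t)$. These normals cancel the leading terms above, and we obtain

$$\operatorname{dist}\big(0,\partial\overline\Psi(\zeta^t)\big)\le C(\Delta_t+\Delta_{t-1}).\tag{12}$$

*Finite length.* We use the KL inequality in the following form. Let $F$ be proper, lower semicontinuous and definable in $\mathbb R_{\rm an}^{\mathbb R}$, with $F(\zeta^*)$ finite. Then there are $\vartheta<1$ and $C$ such that

$$(F(\zeta)-F(\zeta^*))^\vartheta\le C\operatorname{dist}(0,\partial F(\zeta))$$

whenever $\zeta$ is near $\zeta^*$ and $F(\zeta)-F(\zeta^*)$ is positive and small. See Bolte et al. (2007) and Attouch et al. (2010); the power form holds because the structure is polynomially bounded (Miller 1994).

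Put $\delta_t=\Psi(\zeta^t)-\lim_s\Psi(\zeta^s)$. If some $\delta_t$ vanishes, the parameters are eventually constant by (11). Otherwise, cover the compact set of accumulation points by finitely many KL neighbourhoods of $\overline\Psi$. By (12), $\delta_t^\vartheta\le C(\Delta_t+\Delta_{t-1})$ for some $\vartheta\in(\frac12,1)$. Concavity and (11) give

$$\delta_t^{1-\vartheta}-\delta_{t+1}^{1-\vartheta}\ge\frac{\kappa\Delta_t^2}{\Delta_t+\Delta_{t-1}},\qquad\text{so}\qquad\Delta_t\le\tfrac14(\Delta_t+\Delta_{t-1})+C\big(\delta_t^{1-\vartheta}-\delta_{t+1}^{1-\vartheta}\big).$$

Summation yields $\sum_{s\ge t}\Delta_s\le\frac12\Delta_{t-1}+C\delta_t^{1-\vartheta}\le C\delta_{t-1}^{1-\vartheta}$.

Moreover, $\delta_{t+1}^{2\vartheta}\le C(\delta_{t-1}-\delta_{t+1})$. Treating the cases $\delta_{t+1}\ge\delta_{t-1}/2$ and $\delta_{t+1}<\delta_{t-1}/2$ separately, we get $\delta_{t+1}^{1-2\vartheta}-\delta_{t-1}^{1-2\vartheta}\ge\kappa$. This proves the rate with $\chi=(1-\vartheta)/(2\vartheta-1)$.

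Finally, the update of row $i$ is continuous wherever at most one $D_{ij}$ vanishes. This gives the assertion about $U^t$. □

### 4.3 Convergence from every starting point

**Theorem 3** *Let $g(0)>0$, and suppose that $\mathcal X$ is not covered by $c$ hyperplanes. Suppose that, for some $p_0,p_\infty\ge1$, we have $h'(s)\le Cs^{p_0-1}$ on $(0,1]$ and $\kappa s^{p_\infty}\le h(s)\le Cs^{p_\infty}$ on $[1,\infty)$. If*

$$m>1+(d-1)\,p_\infty/p_0,$$

*then every run is non-degenerate, and hence satisfies* (C1) *and* (C2). *For $h(s)=s^p$ the condition is $m>d$.*

*Proof* Constants may depend on the data but not on the run. By (5), choose $\delta>0$ so that every $E_k(\delta)$ has smaller volume than every full-dimensional simplex with vertices in $\mathcal X$. The patterns in $E_k(\delta)$ then lie in a hyperplane.

Fix $t$ and $j$. The set $I$ of patterns outside $\bigcup_{k\ne j}E_k^t(\delta)$ is spanning, since otherwise $c$ hyperplanes would cover $\mathcal X$. Put $a=\|A_j^t\|$, so that $a\ge\kappa$. Since $D_{ij}\le Ca^{p_\infty}$, formula (3) gives

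$$v_i=(u_{ij}^{t+1})^m\ge\kappa a^{-rp_\infty}\qquad(i\in I).\tag{13}$$

In particular, iteration $t+1$ is well defined.

Let $A$ be the output of its matrix step. Use the notation of (8), and put $s_i=y_i^TAy_i$. We estimate $\mu$ from both sides. By (6), some $i\in I$ has $s_i\ge\kappa\|A\|\ge\kappa$. Hence

$$d\mu\ge v_ih'(s_i)s_i\ge v_i\big(h(s_i)-h(0)\big)\ge\kappa a^{-rp_\infty}\|A\|^{p_\infty}.$$

Next, let $\lambda$ be the least eigenvalue of $A$, so that $\lambda\le C\|A\|^{-1/(d-1)}\le C$. Let $\omega_k$ be the largest of the $\omega_i$. The trace of (8) gives $\mu/\lambda\le C\omega_k$, while $\omega_ks_k\le d\mu$. Thus $s_k\le C\lambda$, and

$$\mu\le C\lambda\,\omega_k\le C\lambda\,h'(C\lambda)\le C\lambda^{p_0}\le C\|A\|^{-p_0/(d-1)}.$$

Combining the two estimates with Theorem 2(a), we obtain

$$\|A_j^{t+1}\|\le C\|A_j^t\|^{\nu},\qquad\nu=\frac{rp_\infty}{p_\infty+p_0/(d-1)}.$$

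The hypothesis on $m$ says exactly that $\nu<1$. So $\|A_j^t\|$ is bounded, and (13) shows that the run is non-degenerate. □

### 4.4 Convergence for every fuzzifier

We now remove the conditions on $m$ and on the growth of $h$. Let $g(0)>0$, and let the patterns lie in a convex body $\Omega$. From here to the end of the section, **$C$ and $\kappa$ do not depend on $n$, on the patterns or on the run**. Define

$$\tau=\frac1{4\alpha r(d-1)},\qquad\sigma=\frac{\tau^{c-1}}{2d},\qquad N_0=2\Big(d+1+\Big\lceil\frac{d+4}\sigma\Big\rceil\Big).\tag{14}$$

The argument has two geometric steps. First, half the mass of a cluster lies in an ellipsoid of which a fixed fraction is inside $\Omega$. Second, if that ellipsoid has small volume $V$, the next membership update gives the cluster a weighted volume of order at least $V^{1-\sigma}$, whatever the other clusters do.

**Lemma 2** *Suppose that all supports are spanning in iteration $t$. For each $j$ there is $\theta>0$ such that $E_j^t(\theta)$ contains at least $N_j^t/2$ patterns and*

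$$|\Omega\cap E_j^t(\theta')|\ge\kappa_0\,\theta'^{\,d/2}\qquad(0<\theta'\le\theta).\tag{15}$$

*Here $\kappa_0>0$ depends only on $d$, $g$ and the $\rho_k$.*

*Proof* Let $z=z_j^t$ and let $A$ be the output of the matrix step. With the notation of (8), put

$$s_i=y_i^TAy_i,\qquad\pi_i=\omega_i\Big/\sum_k\omega_k,\qquad\bar\theta=\sum_i\pi_is_i.$$

As $h'$ is non-decreasing, Chebyshev's association inequality gives $\bar\theta\ge\sum_iv_is_i/\sum_iv_i$. By Markov's inequality and $v_i\le1$, at least $N_j^t/2$ patterns have $s_i\le2\bar\theta$.

Use the coordinates $\xi=\bar\theta^{-1/2}A^{1/2}(x-z)$. By (8), $\sum_i\pi_i\xi_i\xi_i^T=\mathrm{Id}/d$. Put

$$\xi_i'=\frac{\xi_i}{\max(1,\|\xi_i\|)},\qquad\pi_i'=\pi_i\max(1,\|\xi_i\|^2).$$

Then $\sum_i\pi_i'\xi_i'\xi_i'^T=\mathrm{Id}/d$ and $\sum_i\pi_i'\le2$. The Cauchy–Binet formula gives

$$d^{-d}\le\frac{2^d}{d!}\max_{i_1,\dots,i_d}\det(\xi'_{i_1},\dots,\xi'_{i_d})^2.$$

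So some simplex with vertices $0,\xi'_{i_1},\dots,\xi'_{i_d}$ has volume at least $(d!\,(2d)^d)^{-1/2}$. It lies in the unit ball and, by convexity, in the image of $\Omega$. By (5),

$$|\Omega\cap\{x:(x-z)^TA(x-z)\le\bar\theta\}|\ge\kappa\bar\theta^{d/2}.$$

Theorem 2(a) gives $A_j^t\preceq dA$. Hence $\theta=2d\bar\theta$ satisfies the counting assertion, and also (15) for $\theta'=\theta$. Shrinking towards $z\in\Omega$ gives (15) for smaller $\theta'$. □

Since $\Omega$ contains a ball and $\|A_j\|\ge\kappa$, there is a constant $\theta_*\in(0,1]$ such that $\max_\Omega q_j\ge\theta_*$ for all feasible parameters.

**Lemma 3** *Let $\Theta$ be feasible, let $0<\theta\le\theta_*$, and suppose that $|\Omega\cap E_j(\theta)|\ge\kappa_0\theta^{d/2}$. Then there are $\lambda\in(0,1]$ and a set $F$, equal to an ellipsoid with $c-1$ ellipsoids removed, such that*

$$\lambda\,|\Omega\cap F|\ge\kappa\,\theta^{(1-\sigma)d/2},$$

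*and the membership update at $\Theta$ gives $u_{ij}^m\ge\lambda$ whenever $x_i\in F$.*

*Proof* *Choice of scale.* For $k\ne j$, put $B_k=A_j^{-1/2}A_kA_j^{-1/2}$ and $L_k=\|B_k\|$. By (5), $\det B_k\ge\kappa$. Let $M_i=(\theta_*/\theta)^{\tau^i}$ for $0\le i\le c$. One of the $c$ disjoint intervals $(M_{i+1},M_i)$ contains none of the $c-1$ numbers $L_k$. Its upper end $M$ satisfies

$$(\theta_*/\theta)^{\tau^{c-1}}\le M\le\theta_*/\theta,\qquad\text{and for each }k\ne j,\quad L_k\ge M\ \text{ or }\ L_k\le M^\tau.\tag{16}$$

*The enlarged region.* Use the coordinates $\xi=\theta^{-1/2}A_j^{1/2}(x-z_j)$. Then $q_j=\theta\|\xi\|^2$ and $q_k=\theta(\xi-\xi_k)^TB_k(\xi-\xi_k)$, where $\xi_k$ is the image of $z_k$. Let $K_0\subseteq K$ be the images of $\Omega\cap E_j(\theta)$ and $\Omega\cap E_j(M\theta)$.

The convex body $K_0$ lies in the unit ball and has volume at least $\kappa$. Hence $K$ has width at least $\kappa$ in every direction. Since $M\theta\le\theta_*$, the body $K$ contains $0$ and a point $p$ with $\|p\|=\sqrt M$.

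Some section of $K_0$ orthogonal to $p$ has $(d-1)$-dimensional volume at least $|K_0|/2$. The cone over it with apex $p$ has volume at least $(\sqrt M-1)|K_0|/(2d)$. Together with $|K|\ge|K_0|$, this gives

$$|K|\ge\kappa\sqrt M.\tag{17}$$

*The part lost to other clusters.* If a convex body has width $W$ in some direction, an orthogonal slab of thickness $\delta$ contains at most the fraction $d\delta/W$ of its volume. Indeed, if the largest orthogonal section has $(d-1)$-dimensional volume $S$, the two cones over that section show that the body has volume at least $SW/d$.

For $\eta\in(0,1]$, put $\hat\theta=\eta^2M^{1-\tau(d-1)}\theta$. Consider the image of $E_k(\hat\theta)$ in the two cases of (16).

- If $L_k\ge M$, it lies in a slab of thickness $2\eta$, orthogonal to a leading eigenvector of $B_k$. The width of $K$ in that direction is at least $\kappa$.
- If $L_k\le M^\tau$, the least eigenvalue of $B_k$ is at least $\kappa M^{-\tau(d-1)}$. The image then lies in a ball of radius $C\eta\sqrt M$, and so in a slab of thickness $2C\eta\sqrt M$ orthogonal to $p$. The width of $K$ in that direction is at least $\sqrt M$.

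In both cases it covers at most the fraction $C\eta$ of $K$. Fix $\eta$ with $(c-1)C\eta\le\frac12$, and set

$$F=E_j(M\theta)\setminus\bigcup_{k\ne j}E_k(\hat\theta).$$

By (5) and (17), $|\Omega\cap F|\ge\kappa\theta^{d/2}M^{1/2}$.

*Memberships.* On $F$, inequality (1) and $M\theta\le1$ give

$$\frac{h(q_j)}{h(q_k)}\le\frac{h(M\theta)}{h(\hat\theta)}\le\big(\eta^{-2}M^{\tau(d-1)}\big)^\alpha\qquad(k\ne j).$$

By (3) we may take $\lambda=\kappa M^{-\tau(d-1)\alpha r}=\kappa M^{-1/4}$. Therefore, by (16),

$$\lambda|\Omega\cap F|\ge\kappa\theta^{d/2}M^{1/4}\ge\kappa\theta^{d/2-\tau^{c-1}/4}=\kappa\theta^{(1-\sigma)d/2}.\qquad\square$$

Now let the patterns be independent, with a common law $P$ whose density lies between $1/b$ and $b$ on $\Omega$ and vanishes elsewhere. Let $P_n$ be the empirical measure.

**Lemma 4** *There is $C_1=C_1(c,d)$ such that, with $\varepsilon_n=C_1\log n/n$ and $n$ large, the following hold with probability at least $1-n^{-2}$.*

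*(i) The data are in general position.*

*(ii) $P_n(E)\le2b|E|+\varepsilon_n$ for every ellipsoid $E$.*

*(iii) $P_n(F)\ge|\Omega\cap F|/(2b)-\varepsilon_n$ for every set $F$ obtained by removing $c-1$ ellipsoids from an ellipsoid.*

*(iv) Every ellipsoid containing at least $N_0/2$ patterns has volume greater than $n^{-1-\sigma}$.*

*Proof* Statement (i) holds almost surely.

For (ii) and (iii) we use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al. 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, put $\epsilon=(\log\mathbb S(2n)+\log(4/\delta))/n$. Then each of the inequalities

$$P-P_n\le2\sqrt{\epsilon P},\qquad P_n-P\le2\sqrt{\epsilon P_n}$$

holds on the whole class with probability at least $1-\delta$. They imply $P_n\ge P/2-2\epsilon$ and $P_n\le2P+4\epsilon$. Our sets are defined by at most $c$ quadratic inequalities, so $\log\mathbb S(2n)=O(\log n)$. Take $\delta=n^{-2}/4$.

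For (iv), put $k=N_0/2$ and $V=n^{-1-\sigma}$. Suppose that $k$ patterns lie in an ellipsoid of volume at most $V$. Choose $d+1$ of them spanning a simplex of largest volume. By maximality, the others have all barycentric coordinates at most $1$. They therefore lie in a simplex of volume at most $d^dV$ determined by the chosen ones. A union bound shows that the probability of this event is at most

$$n^k(bd^dV)^{k-d-1}=O\big(n^{d+1-\sigma(k-d-1)}\big)=O(n^{-3}).\qquad\square$$

We can now prove the main result.

**Theorem 4** *Let $m>1$, and let $(h,g)$ be admissible with $g(0)>0$. Let the patterns be drawn independently from a density that is supported on a convex body $\Omega$ and lies between $1/b$ and $b$ there. Let $N_0=N_0(c,d,m,\alpha)$ be as in (14). There are positive constants $n_0,\kappa_*,C_*$ such that, for $n\ge n_0$, the following holds with probability at least $1-n^{-2}$, simultaneously for all runs.*

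*(a) If $N_j^1\ge N_0$ for every $j$, then the run is infinite and*

$$N_j^t\ge\kappa_*n,\qquad\|\Sigma_j^t\|\le C_*\qquad\text{for all }j\text{ and all }t\ge2+\sigma^{-1}\log\log_2n.$$

*(b) Every such run satisfies* (C1) *and* (C2). *In particular, all its accumulation points lie in $\mathcal T$. For tame $(h,g)$, the whole sequence $\Theta^t$ converges and $\sum_{s\ge t}\Delta_s=O(t^{-\chi})$ for some $\chi>0$ depending on the run.*

*(c) For every $L>0$ and all $n\ge n_1(L)$, every starting point with $\max_j\|\Sigma_j^0\|\le L$ satisfies the hypothesis of (a), whatever its centres and weights.*

*Proof* Work on the event of Lemma 4. Suppose that all masses in iteration $t$ are at least $N_0$. Each support then has more than $d$ patterns and is spanning, so the iteration can be completed.

Fix $j$ and put $a_t=N_j^t/n$. Take $\theta$ from Lemma 2, and let $V=|E_j^t(\theta)|$. Apply Lemma 3 at the level $\min(\theta,\theta_*)$. By Lemma 4(iii), (5) and $\lambda\le1$,

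$$a_{t+1}\ge\lambda P_n(F)\ge\kappa\min(V,1)^{1-\sigma}-\varepsilon_n.\tag{18}$$

For $t=1$, Lemma 4(iv) gives $V>n^{-1-\sigma}$. Hence $a_2\ge\kappa n^{-1+\sigma^2}-\varepsilon_n\ge4\varepsilon_n$ for large $n$.

If $a_t\ge4\varepsilon_n$, Lemma 4(ii) gives $a_t/2\le2bV+\varepsilon_n$, so $V\ge a_t/(8b)$. Then (18) yields $a_{t+1}\ge2\kappa_1a_t^{1-\sigma}-\varepsilon_n$ for a constant $\kappa_1\in(0,1]$. Take $n$ so large that $\kappa_1(4\varepsilon_n)^{1-\sigma}\ge4\varepsilon_n$ and $4n\varepsilon_n\ge N_0$. By induction, simultaneously for all clusters, the run is infinite and

$$a_{t+1}\ge\kappa_1a_t^{1-\sigma}\ge4\varepsilon_n\qquad(t\ge2).$$

With $a_*=\kappa_1^{1/\sigma}$, this reads $a_{t+1}/a_*\ge(a_t/a_*)^{1-\sigma}$. Since $a_2/a_*\ge1/n$,

$$a_{2+s}\ge a_*\,n^{-(1-\sigma)^s}\ge a_*/2\qquad\text{for }s\ge\sigma^{-1}\log\log_2n.$$

For these iterations $V\ge a_*/(16b)$, so (15) holds at a constant level $\theta_1$. The ellipsoid $E_j^t(\theta_1)$ lies in a slab of thickness $2(\theta_1/\|A_j^t\|)^{1/2}$. Therefore $\kappa_0\theta_1^{d/2}\le C(\theta_1/\|A_j^t\|)^{1/2}$, which bounds $A_j^t$ and hence $\Sigma_j^t$. This proves (a).

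If $a_t\ge a_*/2$, at least $a_*n/4$ patterns have $(u_{ij}^t)^m\ge a_*/4$. For large $n$ these form a spanning set. The run is thus non-degenerate, and Lemma 1 gives (b).

For (c), use (5) and Lemma 4(ii) to fix $\delta>0$ such that at least $n/2$ patterns lie outside $\bigcup_kE_k^0(\delta)$. For these patterns, (3) bounds every $u_{ij}^1$ below by a positive constant depending on $L$. Hence $N_j^1\ge\kappa(L)\,n\ge N_0$ for large $n$. □

## 5 Sharpness of the hypotheses

### 5.1 The fuzzifier and the critical mass

The next theorem shows that the bound $m>d$ cannot be lowered for $h(s)=s$. It also shows that Theorem 4 needs a mass hypothesis, and that for $m<d$ no critical mass below $d$ would do.

**Theorem 5** *Let $h(s)=s$, $g(0)>0$ and $n>cd$. If $m<d$, then for every data set in general position there is a non-empty relatively open set of starting points whose runs are infinite and satisfy*

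$$N_j^t\to d,\qquad\|\Sigma_j^t\|\to\infty\qquad(j<c).$$

*If $m=d$, the same holds for a non-empty open set of data sets in general position. These runs have no convergent subsequence.*

*Proof* Partition the patterns into sets $I_1,\dots,I_{c-1}$ of size $d$ and a remainder $I_c$, so that the mean $\bar x$ of $I_c$ is not a pattern outside $I_c$. For example, let $I_c$ carry the smallest values of a generic linear function. Let $\bar U$ be the corresponding hard partition and $\varrho$ the diameter of $I_c$.

Here $C$ and $\kappa$ depend on the data only through $n$, an upper bound on $\operatorname{diam}\mathcal X$, and a lower bound on the volumes of the simplices $I_j\cup\{i\}$ with $j<c$ and $i\notin I_j$. Put

$$e_j(U)=\sum_{i\notin I_j}u_{ij}^m,\qquad\mathcal O=\Big\{U:\ \max_{i,j}|u_{ij}-\bar u_{ij}|<\epsilon_0,\ \ 0<e_j(U)<\epsilon_1\text{ for }j<c\Big\}.$$

We choose $\epsilon_0\le\frac12$ small first, and then $\epsilon_1$.

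Let $U\in\mathcal O$. All supports are spanning, so the centre, matrix and weight steps can be performed. The centre of a cluster is its weighted mean. If $S=\sum_iv_iy_iy_i^T$ is its scatter matrix, (8) shows that its cost after the matrix step is $d(\det A\det S)^{1/d}\le C(\det S)^{1/d}$. The weight step does not increase this cost.

For $j<c$, let $\mathbf n$ be a unit normal to the hyperplane through $I_j$. The mean minimizes the weighted sum of squares, so $\mathbf n^TS\mathbf n\le Ce_j$. Hence $\det S\le Ce_j$, and

$$q_j(x_i)\le s:=Ce_j^{1/d}\qquad(i\in I_j).$$

For $i\notin I_j$, apply Hadamard's inequality, in the norm induced by $A_j$, to the edges of the simplex $I_j\cup\{i\}$ at a vertex of $I_j$. This gives $\kappa\le(2\sqrt s)^{d-1}\big(\sqrt s+\sqrt{q_j(x_i)}\big)$. For small $\epsilon_1$ it follows that

$$q_j(x_i)\ge\kappa e_j^{-(d-1)/d}\qquad(i\notin I_j).\tag{19}$$

For cluster $c$ and small $\epsilon_0$, we have $\operatorname{tr}S\le2n\varrho^2$. Thus $q_c(x_i)\le C\varrho^2$ on $I_c$. By (5) and (6), $A_c$ stays in a compact set of positive definite matrices, and $z_c$ is close to $\bar x$. So $q_c(x_i)\ge\kappa'$ for $i\notin I_c$, where $\kappa'>0$ depends on the data but not on $\epsilon_1$.

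For small $\epsilon_1$, every pattern therefore has dissimilarity at most $C\varrho^2$ to its own cluster. By (4), the next membership matrix $U'$ satisfies, for $j<c$,

$$e_j(U')\le C\varrho^{2r}e_j(U)^{r(d-1)/d},\qquad(u'_{ic})^{m-1}\le\frac C{\kappa'}\,e_j(U)^{1/d}\quad(i\in I_j).\tag{20}$$

Also $e_j(U')>0$, because some pattern of $I_c$ differs from $z_c$ and so has all its dissimilarities positive.

If $m<d$, the exponent $r(d-1)/d$ exceeds $1$. Then $e_j(U')\le e_j(U)/2$ for small $\epsilon_1$.

If $m=d$, the exponent is $1$, and we need $C\varrho^{2r}\le\frac12$. Fix $(c-1)d+1$ points in general position. Place the patterns of $I_1,\dots,I_{c-1}$ near the first $(c-1)d$ of them, and all of $I_c$ in a small ball around the last. As the ball shrinks, $C$ stays bounded and $\varrho\to0$. This gives the required open set of data.

In both cases (20) shows that $U'\in\mathcal O$ if $\epsilon_1$ is small. A run entering $\mathcal O$ therefore has $e_j(U^t)\to0$ and $U^t\to\bar U$, and (19) gives $\|\Sigma_j^t\|\to\infty$.

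Finally, consider the parameters produced by any $U\in\mathcal O$. No pattern has two zero dissimilarities there, so the membership update is continuous at that point. Since $\mathcal O$ is relatively open, all nearby starting points lead into $\mathcal O$. □

### 5.2 The weight function

**Theorem 6** *Let $g(0)=0$, and suppose that $\mathcal X$ is not covered by $c$ hyperplanes. Put $\ell_0=d\log g\big(g(1/d)/g'(1)\big)$. If $\ell(w_j^0)<\ell_0$ for some $j$, then no iterate and no accumulation point of the run lies in $\mathcal T$. For $g(w)=w^\beta$, the same holds whenever some $w_j^0$ is not uniform.*

*Proof* Each $A_k$ is non-zero, so the zero set of $q_k$ lies in a hyperplane. By (3), all supports are spanning after every membership update, and at every point of $\mathcal T$.

Suppose that $w_j$ has a zero coordinate. The vectors $G(w_j)(x_i-z_j)$ with $v_i>0$ then lie in a proper subspace and are not all zero. The matrix sub-problem has infimum $h(0)\sum_iv_i$, and this is not attained. Hence the weights are positive at every point of $\mathcal T$ and at the start of every completed iteration. By Theorem 2(b), $\ell(w_j^t)$ is non-increasing.

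At a point of $\mathcal T$, Theorem 2(c) shows that $g'(w_{jl})/g(w_{jl})$ does not depend on $l$. Some coordinate is at least $1/d$, so the common value is at most $g'(1)/g(1/d)$. Convexity and $g(0)=0$ give $g'(w)/g(w)\ge1/w$. Thus every coordinate is at least $g(1/d)/g'(1)$, and $\ell(w_j)\ge\ell_0$ on $\mathcal T$. This proves the first claim.

For $g(w)=w^\beta$, the equalities force $w_j$ to be uniform, and the uniform vector is the unique maximizer of $\ell$. This proves the second claim. □

More than $cd$ points in general position cannot be covered by $c$ hyperplanes. Theorems 3, 5 and 6 therefore give the following.

**Corollary 1** *Let $h(s)=s$, $m>1$ and $n>cd$. The conclusion of Theorem 8 of Saha and Das (2017) holds for all data in general position and all starting points if and only if $g(0)>0$ and $m>d$. In that case every run satisfies the stronger conclusions* (C1) *and* (C2).

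## 6 Relationship with existing algorithms and weighting schemes

### 6.1 Relation with the Gustafson–Kessel algorithm

For $g(w)=e^w$ the function $\ell$ is constant on $\mathcal H$, so by Theorem 2(c) the weights never change. With uniform initial weights, the method is the unweighted algorithm of Saha and Das (2016), up to a rescaling of the $\rho_j$. With $h(s)=s$ it is the Gustafson–Kessel algorithm, to which Theorems 3–5 therefore apply. For the customary value $m=2$, that algorithm can collapse in every dimension $d\ge2$. On the samples of Theorem 4, however, it converges whenever every cluster starts with mass at least $N_0$.

### 6.2 Relation with feature weighting schemes

In the settings of Theorems 3 and 4, every limiting weight vector lies in $\mathcal W_g$, by Theorem 2(c). This set does not depend on the data. For $g(w)=\exp(w^\beta)$ with $\beta>1$, the function $\ell$ is strictly convex and symmetric, so the weights always tend to the uniform vector. When a full matrix is learned as well, the limiting weights should therefore not be read as graded measures of feature relevance.

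## 7 Conclusion

We have replaced the compactness assumption in the analysis of IPIN-based fuzzy clustering by two estimates on the iteration itself. For a large fuzzifier, the matrix norms contract on a logarithmic scale. For sampled data and any fuzzifier, a cluster above a constant critical mass grows until it holds a fixed share of the data. Both estimates lead to convergence of the whole parameter sequence.

The hard case $m=1$ is not treated here, and the threshold of Theorem 3 is proved sharp only for $h(s)=s$. The constant $N_0$ grows exponentially with $c$, and we have not optimized it or $n_0$. It remains open to find the least critical mass, and to extend Theorem 4 to non-convex or unbounded supports.
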